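\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\RR}{\operatorname{RR}}

\title{Private Bayes Consistency by Polling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bousquet, Kaplan, Kontorovich, Mansour, Moran, Sadigurschi and Stemmer that a differentially private learner can be universally Bayes consistent. The learner polls a separate group of examples about each classifier on a fixed list, using randomized response, and returns the classifier that draws the fewest complaints. The analysis consists of one variance bound and an elementary approximation lemma. Without any change, it gives pure, one-bit, local privacy over every separable metric space. A second poll gives universally consistent density estimation over $\R^d$.
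\end{abstract}

\section{Introduction}

A learner trained on personal records should find out about the population while revealing little about any one member of it. The standard way to make this demand precise is {\em differential privacy} \citep{DMNS06}.

\begin{definition}
Call two samples of size $n$ {\em neighbors} if they agree in all positions but one. A randomized algorithm $\alg$ is {\em $(\eps,\delta)$-differentially private (DP)} when
$\Pr[\alg(S)\in E]\leq e^\eps\Pr[\alg(S')\in E]+\delta$
for all neighbors $S,S'$ and all events $E$. The case $\delta=0$ is called {\em pure} privacy.
\end{definition}

In the PAC model, where one sample size has to serve all distributions, this requirement already rules out learning thresholds on $[0,1]$ \citep{ALMM19}. \citet{BKK22} showed that the obstacle disappears once the sample size may depend on the distribution: a single private algorithm then approaches the best possible error under every distribution. Their proof, like the other proofs we know in the literature, partitions the domain into cells and analyzes a noisy vote in each cell. Here we partition the {\em sample} instead. Every quantity to be estimated is then the mean of a prescribed number of independent bits, and the geometry of the domain drops out of the analysis.

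\subsection{The setting, made precise}

Let $\X$ be a measurable space. A {\em classifier} is a measurable map $h:\X\to\{0,1\}$. For a distribution $P$ on $\X\times\{0,1\}$, write $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\neq y]$. The {\em Bayes error} $L^*$ is the infimum of $\err_P(h)$ over all classifiers.

\begin{definition}\label{def:uc}
An algorithm $\alg$ is a {\em universally consistent (UC) learner} over $\X$ if every distribution $P$ on $\X\times\{0,1\}$ satisfies
\[
\lim_{n\to\infty}\ \E_{S\sim P^n}\ \E_{h\leftarrow\alg(S)}[\err_P(h)]=L^*.
\]
\end{definition}

Since $\err_P(h)-L^*\geq0$, Markov's inequality turns this into the high-probability form of the definition: for all $\alpha,\beta>0$ and all $n\geq n(\alpha,\beta,P)$ we have $\Pr[\err_P(h)-L^*>\alpha]<\beta$.

\subsection{Our results}

Our main contribution is a new proof of the following statement.

\begin{theorem}[{\citealp[Theorem 1.5]{BKK22}}]\label{thm:main}
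Let $d\in\N$ and $0<\eps\leq1$. Then $[0,1]^d$ admits an $(\eps,0)$-DP universally consistent learner.
\end{theorem}

We fix a list of classifiers $h_1,h_2,\dots$ whose errors come arbitrarily close to $L^*$ under every distribution. Given $m^3$ examples, we assign $m^2$ of them to each of $h_1,\dots,h_m$. An example complains with probability $1/3$ if its classifier labels it correctly, and with probability $(1+\eps)/3$ otherwise. The two probabilities are close, which gives privacy. The $m$ complaint rates have total variance $O(1/m)$, which gives consistency. The complete proof occupies Sections~\ref{sec:prelims} and~\ref{sec:class}, and it quotes no result from learning theory or from differential privacy.

The two extensions of Theorem~\ref{thm:main} in \citet{BKK22} follow in the same way.

\subsubsection{Density estimation}

A {\em UC density estimator} over $\R^d$ maps $n$ independent draws from an unknown density $f$ to a density $\hat f$, in such a way that $\E\|\hat f-f\|_1\to0$ for every $f$.

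\begin{theorem}\label{thm:density}
Let $d\in\N$ and $0<\eps\leq1$. Then $\R^d$ admits an $(\eps,0)$-DP universally consistent density estimator.
\end{theorem}

\citet[Theorems 1.7 and 4.3]{BKK22} prove this with $\delta>0$. The case $\delta=0$ is due to \citet{GK23}, by a different argument.

\subsubsection{Metric spaces}

Call $\X$ {\em countably generated} if its $\sigma$-algebra is generated by a sequence of sets. Every separable metric space with its Borel sets qualifies: take the balls of rational radius around the points of a countable dense set. In particular $[0,1]^d$ qualifies, so the next theorem contains Theorem~\ref{thm:main}. It is the form that we prove.

\begin{theorem}\label{thm:general}
Let $0<\eps\leq1$. Every countably generated space, and hence every separable metric space, admits an $(\eps,0)$-DP universally consistent learner.
\end{theorem}

The corresponding result of \citet[Theorem 1.9]{BKK22} assumes finite doubling dimension, and takes $\delta>0$ if the space is unbounded.

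\begin{remark}
None of these theorems asserts a rate of convergence, and our algorithms are designed for ease of analysis. A list containing all labelings of a grid is exponentially long in the number of cells, so histogram rules remain the better choice when one wants rates under smoothness assumptions.
\end{remark}

\subsection{Related work}

\paragraph{Earlier proofs.}
\citet{BKK22} add Laplace noise to the histogram rule. Their analysis imports three results from \citet{DGL96}: the error bound for plug-in classifiers, a lemma on the number of examples in the cell of a test point, and the $L_1$-consistency of the histogram regression estimate. Their extensions also use stability-based histograms, packings and Voronoi cells.

Theorem~\ref{thm:main} also follows from work in the more restrictive {\em local} model, where each record is randomized by its owner. \citet{BB19} treat $\R^d$ using the Vitali covering lemma and the Lebesgue differentiation theorem. \citet{BGW21} obtain almost sure convergence. \citet{GKW26} handle separable metric spaces, using the Voronoi cells of additional unlabeled examples that are made public. The last two proofs are brief, but each relies on the plug-in bound and on an existing consistency theorem for a non-private partitioning estimate. Our proof needs neither, and it uses no public examples. All that it retains from the proofs of such theorems is an approximation step, Lemma~\ref{lem:list}.

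\paragraph{Sources of the ingredients.}
Every ingredient below is standard. We claim only the observation that together they suffice, which we have not seen recorded. Randomized response is due to \citet{Warner65}. Selecting from a slowly growing family is the method of sieves; see \citet{Grenander81} and \citet[Chapter 18]{DGL96}. Lemma~\ref{lem:list} is the textbook approximation of measurable sets by a generating algebra \citep[\S13]{Halmos50}.

The closest work in technique is that of \citet{KLNRS11}, who simulate statistical queries locally by spending a fresh group of users on each query. They also give a private learner for finite classes, and combining it with Lemma~\ref{lem:list} would be another route to Theorem~\ref{thm:main}; see \citet{CH11} and \citet{WLF16} for related distribution-dependent guarantees. That route requires the privacy and utility analyses of the exponential mechanism, and then a separate generalization bound. In a poll, one variance bound accounts for the sampling error and the privacy noise together.

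Our density estimator is the minimum distance estimate of \citet{Yatracos85}; see also \citet{DL01}. Running it on randomized responses is familiar from locally private hypothesis selection \citep{GKKNWZ20,KPRW25}.

\section{Preliminaries}\label{sec:prelims}

Throughout, $0<\eps\leq1$ is fixed.

\subsection{Preliminaries from differential privacy}

\begin{definition}
For $b\in\{0,1\}$, the {\em randomized response} $\RR(b)$ is a random bit that equals $1$ with probability $(1+\eps b)/3$. A {\em poll} is an algorithm that puts at most one yes/no question to each record, with all questions fixed in advance. It passes the answers through independent copies of $\RR$, and outputs a function of the resulting bits.
\end{definition}

\begin{lemma}\label{lem:poll}
Every poll is $(\eps,0)$-DP.
\end{lemma}

\begin{proof}
Switching $b$ changes $\Pr[\RR(b)=1]$ by a factor of $1+\eps$, and changes $\Pr[\RR(b)=0]$ by a factor of $2/(2-\eps)\leq1+\eps$. Replacing one record affects at most one of the independent bits. So it changes the probability of each bit string by a factor of at most $1+\eps\leq e^\eps$. Now sum over the strings that lead to an output in the given event.
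\end{proof}

Each bit can be drawn by the owner of the record, so a poll is in fact a non-interactive, locally private protocol with one bit per person.

\subsection{Preliminaries from learning theory}

\begin{lemma}\label{lem:list}
If $\X$ is countably generated, then there are classifiers $h_1,h_2,\dots$ such that $\inf_k\err_P(h_k)=L^*$ for every distribution $P$.
\end{lemma}

\begin{proof}
Let $\F$ be the family of sets obtained from the generators by finitely many unions and complements. It is countable. Let $h_1,h_2,\dots$ run through the indicators of its members.

Fix $P$, with marginal $\mu$ on $\X$. Call a measurable set $B$ {\em good} if $\inf_{F\in\F}\mu(B\triangle F)=0$. The generators are good, and so is the complement of a good set. Suppose that $B=\bigcup_{i\geq1}B_i$ with every $B_i$ good, and let $\gamma>0$. Choose $r$ with $\mu(B\setminus\bigcup_{i\leq r}B_i)<\gamma$, and then $F_i\in\F$ with $\mu(B_i\triangle F_i)<\gamma/r$. This gives $\mu(B\triangle\bigcup_{i\leq r}F_i)<2\gamma$, so $B$ is good. The good sets thus form a $\sigma$-algebra, and therefore all measurable sets are good.

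The lemma follows, because every classifier is an indicator $\one_B$, and $\err_P(\one_F)\leq\err_P(\one_B)+\mu(B\triangle F)$.
\end{proof}

\section{Classification}\label{sec:class}

We now prove Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:main}. Algorithm~\ref{alg:learn} uses the list of Lemma~\ref{lem:list}, which depends on neither the distribution nor the sample.

\begin{algorithm}[ht]
\caption{Fewest Complaints}\label{alg:learn}
\begin{algorithmic}[1]
\State Input: examples $(x_1,y_1),\dots,(x_n,y_n)$.
\State Let $m=\lfloor n^{1/3}\rfloor$. Split the first $m^3$ positions into consecutive groups $G_1,\dots,G_m$ of size $m^2$.
\State For each $k\leq m$, let $c_k$ be the average of $\RR(\one[h_k(x_t)\neq y_t])$ over $t\in G_k$.
\State Return $h_K$, where $K$ is the first index minimizing $c_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:learn} is $(\eps,0)$-DP.
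\end{theorem}

\begin{proof}
It is a poll, so Lemma~\ref{lem:poll} applies.
\end{proof}

\begin{theorem}\label{thm:consistent}
Algorithm~\ref{alg:learn} is a UC learner.
\end{theorem}

\begin{proof}
Fix $P$, and put $e_k=\err_P(h_k)$ and $\hat e_k=(3c_k-1)/\eps$. The number $c_k$ is an average of $m^2$ independent bits, each with mean $(1+\eps e_k)/3$ and variance at most $1/4$. Hence $\hat e_k$ has mean $e_k$ and variance at most $9/(4\eps^2m^2)$. The largest deviation $\Delta=\max_{k\leq m}|\hat e_k-e_k|$ therefore satisfies
\begin{equation}\label{eq:var}
(\E\Delta)^2\leq\E[\Delta^2]\leq\sum_{k\leq m}\Var(\hat e_k)\leq\frac{9}{4\eps^2m}.
\end{equation}
The index $K$ also minimizes $\hat e_k$, so for every $k\leq m$,
\begin{equation}\label{eq:select}
e_K\leq\hat e_K+\Delta\leq\hat e_k+\Delta\leq e_k+2\Delta.
\end{equation}
Taking expectations gives
\[
L^*\leq\E[\err_P(h_K)]\leq\min_{k\leq m}\err_P(h_k)+\frac{3}{\eps\sqrt m}.
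\]
As $n\to\infty$ we have $m\to\infty$, and the right-hand side tends to $L^*$ by Lemma~\ref{lem:list}.
\end{proof}

\section{Density Estimation}\label{sec:density}

We turn to Theorem~\ref{thm:density}. The space $L_1(\R^d)$ is separable, and hence so is its subset of probability densities. Fix a dense sequence $f_1,f_2,\dots$ in this subset. Let $Q_k$ be the distribution with density $f_k$, and let $A_{ij}=\{x:f_i(x)>f_j(x)\}$.

Recall that the total variation distance $\TV(Q,Q')=\sup_A|Q(A)-Q'(A)|$ is half the $L_1$ distance between the densities. The supremum is attained on the set where the first density exceeds the second, so $\TV(Q_i,Q_j)=Q_i(A_{ij})-Q_j(A_{ij})$. Algorithm~\ref{alg:density} polls the sample about the sets $A_{ij}$ and returns the candidate that best fits the replies.

\begin{algorithm}[ht]
\caption{Best Fit}\label{alg:density}
\begin{algorithmic}[1]
\State Input: points $x_1,\dots,x_n\in\R^d$.
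\State Let $m=\lfloor n^{1/5}\rfloor$. Split the first $m^5$ positions into consecutive groups $G_{ij}$ of size $m^3$, for $i,j\leq m$.
\State Let $c_{ij}$ be the average of $\RR(\one[x_t\in A_{ij}])$ over $t\in G_{ij}$, and let $\hat p_{ij}=(3c_{ij}-1)/\eps$.
\State For each $k\leq m$, let $D_k=\max_{i,j\leq m}|Q_k(A_{ij})-\hat p_{ij}|$.
\State Return $f_K$, where $K$ is the first index minimizing $D_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:density} is $(\eps,0)$-DP.
\end{theorem}

\begin{proof}
This algorithm is also a poll, so Lemma~\ref{lem:poll} applies.
\end{proof}

\begin{theorem}
Algorithm~\ref{alg:density} is a UC density estimator.
\end{theorem}

\begin{proof}
Let the sample come from a distribution $P$ with density $f$, and put $\Delta=\max_{i,j\leq m}|\hat p_{ij}-P(A_{ij})|$. Each of the $m^2$ estimates $\hat p_{ij}$ has mean $P(A_{ij})$ and variance at most $9/(4\eps^2m^3)$. Summing the variances as in \eqref{eq:var} gives $\E\Delta\leq3/(2\eps\sqrt m)$. For every $k\leq m$,
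\[
\TV(Q_K,Q_k)=Q_K(A_{Kk})-Q_k(A_{Kk})\leq D_K+D_k\leq2D_k\leq2\TV(Q_k,P)+2\Delta.
\]
The triangle inequality now yields
\begin{equation}\label{eq:fit}
\tfrac12\|f_K-f\|_1=\TV(Q_K,P)\leq3\min_{k\leq m}\TV(Q_k,P)+2\Delta.
\end{equation}
As $n\to\infty$, the minimum tends to $0$ because the sequence $(f_k)$ is dense, and $\E\Delta$ tends to $0$ as well.
\end{proof}

\begin{remark}
Both algorithms also converge almost surely. By the inequality of \citet{Hoeffding63}, an average of $s$ independent bits differs from its mean by more than $u$ with probability at most $2e^{-2su^2}$. Each algorithm has at most $m^2$ groups, all of size at least $m^2$, so $\Pr[\Delta>\gamma]\leq2m^2\exp(-2m^2\eps^2\gamma^2/9)$ for every $\gamma>0$. This is summable over $n$, since $m$ grows like a power of $n$. The Borel--Cantelli lemma gives $\Delta\to0$ almost surely, and the claim follows from \eqref{eq:select} and \eqref{eq:fit}.
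\end{remark}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris and S.~Moran.
Private PAC learning implies finite Littlestone dimension. In {\em STOC}, 2019.

\bibitem[Berrett and Butucea(2019)]{BB19}
T.~B. Berrett and C.~Butucea.
Classification under local differential privacy. {\em Pub. Inst. Stat. Univ. Paris}, 63:191--205, 2019. arXiv:1912.04629.

\bibitem[Berrett et~al.(2021)]{BGW21}
T.~B. Berrett, L.~Gy\"orfi and H.~Walk.
Strongly universally consistent nonparametric regression and classification with privatised data. {\em Electronic Journal of Statistics}, 15:2430--2453, 2021.

\bibitem[Bousquet et~al.(2022)]{BKK22}
O.~Bousquet, H.~Kaplan, A.~Kontorovich, Y.~Mansour, S.~Moran, M.~Sadigurschi and U.~Stemmer.
Differentially-private Bayes consistency. arXiv:2212.04216, 2022.

\bibitem[Chaudhuri and Hsu(2011)]{CH11}
K.~Chaudhuri and D.~Hsu.
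Sample complexity bounds for differentially private learning. In {\em COLT}, 2011.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
{\em A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Devroye and Lugosi(2001)]{DL01}
L.~Devroye and G.~Lugosi.
{\em Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem[Gopi et~al.(2020)]{GKKNWZ20}
S.~Gopi, G.~Kamath, J.~Kulkarni, A.~Nikolov, Z.~S. Wu and H.~Zhang.
Locally private hypothesis selection. In {\em COLT}, 2020.

\bibitem[Grenander(1981)]{Grenander81}
U.~Grenander. {\em Abstract Inference}. Wiley, 1981.

\bibitem[Gy\"orfi and Kroll(2023)]{GK23}
L.~Gy\"orfi and M.~Kroll.
Multivariate density estimation from privatised data: universal consistency and minimax rates. {\em Journal of Nonparametric Statistics}, 35:491--513, 2023. arXiv:2107.12649.

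\bibitem[Gy\"orfi et~al.(2026)]{GKW26}
L.~Gy\"orfi, M.~Kroll and H.~Walk.
On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

\bibitem[Halmos(1950)]{Halmos50}
P.~R. Halmos. {\em Measure Theory}. Van Nostrand, 1950.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kamath et~al.(2025)]{KPRW25}
G.~Kamath, A.~F. Pour, M.~Regehr and D.~P. Woodruff.
Query-efficient locally private hypothesis selection via the Scheff\'e graph. arXiv:2509.16180, 2025.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith.
What can we learn privately? {\em SIAM Journal on Computing}, 40:793--826, 2011.

\bibitem[Wang et~al.(2016)]{WLF16}
Y.-X. Wang, J.~Lei and S.~E. Fienberg.
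Learning with differential privacy: stability, learnability and the sufficiency and necessity of ERM principle. {\em Journal of Machine Learning Research}, 17:1--40, 2016.

\bibitem[Warner(1965)]{Warner65}
S.~L. Warner.
Randomized response: a survey technique for eliminating evasive answer bias. {\em Journal of the American Statistical Association}, 60:63--69, 1965.

\bibitem[Yatracos(1985)]{Yatracos85}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\em Annals of Statistics}, 13:768--774, 1985.

\end{thebibliography}

\end{document}
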